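# Random Differential Privacy under Adaptive Queries: The Price of Sampling Sensitivity Offline

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitivity sampler of Rubinstein & Aldà (2017) privatises a black-box function by measuring its sensitivity on synthetic databases. We determine how far this approach extends when $k$ functions are chosen adaptively. Consider any curator that sees an $n$-record database only through the values of the submitted functions. To achieve error $\alpha$ on unit-sensitivity functions with privacy failure $\eta$, it needs about $(\sqrt n/\alpha)^{k-1}/\eta$ function evaluations, and about this many suffice. The exponential cost disappears once sampling may start at the real database. A short Metropolis walk, which need not mix, checks the proposed sensitivities with $O(k^3\eta^{-1}\log(k/\eta))$ evaluations in total, for every $n$ and with no additional noise.

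## 1. Introduction

Noise for differential privacy is usually scaled to global sensitivity (Dwork et al., 2006), which is unavailable when the target is an arbitrary program. Rubinstein & Aldà (2017) replace it with an order statistic of sensitivities observed on simulated data, and obtain random differential privacy (Hall et al., 2012). Their method works *offline*: calibration never touches the real database, which enters only through the value to be released.

Their theorem concerns one function, fixed in advance. An analyst typically chooses each function after seeing earlier answers. The real database is then no longer a fresh sample, and the next function may behave well on simulated data and badly on the real data. We ask how much sampling it takes to repair this.

**Contributions.** We prove: i) a lower bound, exponential in the number of rounds, for every offline curator, whatever its noise distribution or sampling strategy (Theorem 9); ii) a matching offline upper bound, which identifies the exponent (Proposition 11); iii) a composition result for data-dependent sensitivity tests (Proposition 8); and iv) that one such test has cost polynomial in the number of rounds and independent of database size (Theorem 12). Together these separate offline from data-dependent sampling exponentially.

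**Related Work.** Adaptivity is a known difficulty for distributional privacy. Bassily & Freund (2016) observe that conditioning on earlier outputs defeats the union bound, and their composition theorem for typical stability pays a factor exponential in the accumulated leakage. Closest to our question, Zhu et al. (2026) obtain adaptive composition for PAC privacy by calibrating to the posterior. They track it over an enumerable set of databases and leave large spaces open. Both notions limit information about the whole database, whereas ours protects individual records. To our knowledge, the evaluation cost of adaptive composition for random differential privacy has not been determined before.

Worst-case privacy wrappers compose adaptively at a higher price. With a claimed sensitivity bound, Linder et al. (2025) use $n^{O(\epsilon^{-1}\log(1/\delta))}$ evaluations per function and show this is necessary in general. Steinke & Steinke (2025) save evaluations by giving up data, and Brown et al. (2026) by assuming monotonicity. Dixit et al. (2013) test the Lipschitz property on product distributions before a single release.

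Several ingredients below are borrowed. Testing a proposed bound before answering is propose-test-release (Dwork & Lei, 2009). Starting a reversible chain at the observed data, to obtain a valid test without mixing, is due to Besag & Clifford (1989); see also Chikina et al. (2017). Here the test's outcome must also be private. The partition in our lower bound is a variant of the random-shift clustering of Miller et al. (2013).

## 2. Background

Fix a distribution $P$ on a domain $\mathcal D$. Throughout, $D\sim P^n$, and $D'$ is obtained by redrawing one uniformly chosen record of $D$ from $P$. The law $N$ of $(D,D')$ is symmetric. For permutation-invariant mechanisms it is equivalent to redraw the last record, as Hall et al. do. Logarithms are natural and all maps are assumed measurable.

**Definition 1.** The *global sensitivity* of a map $f$ from $\mathcal D^n$ to a normed space is the supremum of $\|f(x)-f(x')\|$ over $x,x'$ differing in one record.

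For probability measures $\mu,\nu$, write $d_\epsilon(\mu,\nu)=\sup_R\{\mu(R)-e^\epsilon\nu(R)\}\in[0,1]$.

**Definition 2.** Let $V_x$ be a mechanism's output law on database $x$. The mechanism has *$(\epsilon,\delta,\gamma)$-random differential privacy* (RDP) if $\Pr(d_\epsilon(V_D,V_{D'})>\delta)\le\gamma$. It is *$(\epsilon,\eta)$-private on average* if $\mathbb E\,d_\epsilon(V_D,V_{D'})\le\eta$.

**Remark 3.** RDP implies privacy on average with $\eta=\delta+\gamma$. By convexity of $d_\epsilon$, this remains true if calibration coins are counted in the outer probability, as in Rubinstein & Aldà's proof. Conversely, $\eta=\delta\gamma$ implies RDP by Markov's inequality. We state our results in terms of $\eta$.

Rubinstein & Aldà's Sample-Then-Respond draws $m_0$ synthetic neighbouring pairs $(X,X')$. It takes an order statistic $\hat\Delta$ of the values $\|f(X)-f(X')\|$, and runs a standard mechanism with $\hat\Delta$ as the sensitivity.

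**Example 4.** Let records be fair bits, split into $r$ equal blocks. Request the $r$ block sums from Sample-Then-Respond, using the Laplace mechanism at level $\epsilon_0$. With probability at least $0.99$, all errors are at most $\alpha=\log(100r)/\epsilon_0$.

Now request the function that equals $\sum_i2^ix_i$ when every block sum of $x$ is within $\alpha$ of its answer, and equals $0$ otherwise. A synthetic database meets this condition with probability at most $s=((2\alpha+1)\sqrt{r/n})^r$. So, with probability at least $0.99-2m_0s$, we have $\hat\Delta=0$ and the entire database is released. For $n=10^6$, $r=10$ and $\epsilon_0=1$, we have $s<10^{-13}$.

A curator that recognised block sums could defeat this attack. Our lower bound rules out every such offline repair.

## 3. Problem Statement

A curator holds a database and can sample from $P$. In round $j=1,\dots,k$, an analyst submits a black-box function $f_j$ and a proposed sensitivity $\Delta_j>0$, both chosen using the earlier answers. The curator returns an answer $y_j$ or refuses. It does not know the analyst's strategy.

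The curator is *$(\epsilon,\eta)$-private on average* if the transcript of answers has this property for every analyst. It suffices to treat deterministic analysts, by conditioning on their coins. The proposals need not be correct. They may come from the offline sampler, whose coins we then assign to the analyst.

**Definition 5.** A curator is *offline with budget $m$* if its only access to $D$ is the value $f_j(D)$, supplied in round $j$, and it makes at most $m$ further evaluations of the submitted functions.

These evaluations may depend on everything the curator has seen, and its computation is unrestricted. We take it to be defined, and to respect its budget, on arbitrary supplied values.

**Definition 6.** A curator is *$\alpha$-accurate* if, for every fixed sequence of real functions of global sensitivity at most $1$, with all $\Delta_j=1$,
$$\Pr\big(|y_j-f_j(D)|\le\alpha\text{ for all }j\le k\big)\ge 2/3 .$$
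A refusal counts as an error.

## 4. Guarded Composition

The *unguarded* curator draws $y_j$ from a positive density $q_{\Delta_j}(\cdot\mid f_j(D))$ with respect to a fixed base measure. The following definition extends Rubinstein & Aldà's sensitivity-induced privacy to several rounds.

**Definition 7.** The densities $q$ are *$(\epsilon,\delta)$-private for $k$ valid rounds* if the following holds for every neighbouring pair $x,x'$. Whenever an analyst submits at most $k$ queries, all satisfying $\|f_j(x)-f_j(x')\|\le\Delta_j$, the two unguarded transcript laws have $d_\epsilon\le\delta$.

Standard composition theorems provide this property. For example, Gaussian noise of standard deviation $\sigma\Delta_j$ gives $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$, where $\rho=k/(2\sigma^2)$ (Bun & Steinke, 2016). For $\epsilon\le1$ and $\delta\le1/e$, it therefore suffices that
$$\sigma\ge2\sqrt{k\log(1/\delta)}/\epsilon .\tag{1}$$

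A *guard* is a test run with fresh coins before each answer. If it fails, the curator refuses and ends the interaction. Fix an analyst and earlier answers $y_{<j}$, and let $h_j(x)$ be the probability of passing on database $x$. Define
$$L_j(x)=\prod_{i<j}q_{\Delta_i}(y_i\mid f_i(x)),\qquad Z_j=\int L_j\,dP^n,\qquad \pi_j=\frac{L_j}{Z_j}P^n,$$
$$C_j(dx,dx')=\frac{\min\{L_j(x),L_j(x')\}}{Z_j}N(dx,dx'),\qquad B_j=\{(x,x'):\|f_j(x)-f_j(x')\|>\Delta_j\}.$$
Thus $\pi_j$ is the posterior in the unguarded interaction. Both $C_j$ and $B_j$ are symmetric, and $C_j$ is dominated by the unguarded posterior law of $(D,D')$. Finally, put
$$H(s,t)=(\sqrt s-\sqrt t)^2+(\sqrt{1-s}-\sqrt{1-t})^2 .$$

A guard should rarely pass on violating pairs, and should behave similarly on the two databases of any other pair. Appendix A shows that these two properties suffice.

**Proposition 8.** Let $q$ satisfy Definition 7. Suppose that, for every analyst, round and history,
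$$\int_{B_j}h_j(x)\,dC_j\le a,\qquad\int_{B_j^c}H(h_j(x),h_j(x'))\,dC_j\le b .$$
Then for every $\epsilon'\in(0,1]$, the guarded curator is $(\epsilon+\epsilon',\eta)$-private on average with $\eta=\delta+e^\epsilon k(4a+2b/\epsilon')$.

## 5. The Online Sampler

Algorithm 1 runs a Metropolis chain for $\pi_j$ from the real database, for a geometric number of steps. It fails on the first accepted step that contradicts $\Delta_j$.

> **Algorithm 1: WalkGuard**
>
> **Input:** database $D$, query $(f_j,\Delta_j)$, likelihood $L_j$, mean length $T\ge1$, distribution $P$.
>
> Set $X=D$ and repeat:
> 1. With probability $1/(T+1)$, **return** pass.
> 2. Form $X'$ by redrawing a uniformly chosen record of $X$ from $P$.
> 3. Accept $X'$ with probability $\min\{1,L_j(X')/L_j(X)\}$.
> 4. If $X'$ is accepted and $\|f_j(X)-f_j(X')\|>\Delta_j$, **return** fail.
> 5. If $X'$ is accepted, set $X=X'$.

> **Algorithm 2: Walk-Then-Respond**
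>
> In each round $j$, run WalkGuard. If it fails, refuse and stop. Otherwise **respond** with $y_j\sim q_{\Delta_j}(\cdot\mid f_j(D))$.

Finding a fresh database consistent with the transcript can be exponentially hard. The real database is already a posterior sample, so a chain started there is stationary from its first step.

### 5.1. Practicalities

**Likelihoods.** Only ratios of $L_j$ are needed. A proposal costs one evaluation of each of $f_1,\dots,f_j$.

**Secrecy.** The walk visits databases close to $D$. Its evaluations and running time must be hidden from the analyst.

**Correlated Records.** The analysis of the walk uses only the symmetry of $N$. It applies to any prior if records are redrawn from their conditional distributions, both in the walk and in the definition of $D'$.

## 6. Analysis

### 6.1. Offline Curators

**Theorem 9.** Let $n$ be even and let $P$ be uniform on $\{1,\dots,n\}$. Let $\alpha\ge1$, $\epsilon\le1$ and $0<\eta\le1/6$, and suppose that
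$$K=\left\lfloor\frac1{1400\,\alpha}\sqrt{\frac n{k\log n+\log(1/\eta)}}\right\rfloor\ge20 .$$
Every $\alpha$-accurate offline curator that is $(\epsilon,\eta)$-private on average has budget
$$m>\frac{K^{k-1}}{600\,\eta}.$$
This holds even if all submitted functions are permutation invariant.

The analyst uses the first $k-1$ rounds to learn a random label attached to a small cell containing $D$. Its last function misbehaves only on cells with that label. The cells come from the following lemma, proved in Appendix B.

**Lemma 10.** For this $P$ and every $\lambda\ge1$, there are random permutation-invariant maps $\mathrm{cell}(\cdot)$ and $\mathrm{gap}(\cdot)\ge0$ on $\mathcal D^n$ with these properties.

(a) For neighbours $x,x'$, we have $|\mathrm{gap}(x)-\mathrm{gap}(x')|\le4$. If their cells differ, then $\mathrm{gap}(x)+\mathrm{gap}(x')\le4$.

(b) For every $x$ and $t\ge0$, $\Pr(\mathrm{gap}(x)<t)\le t/\lambda$.

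(c) The masses $p_c=P^n(\mathrm{cell}=c)$ satisfy $\mathbb E\sum_cp_c^2\le\exp(-n/(30\lambda^2))$.

*Proof of Theorem 9.* Suppose $m\le K^{k-1}/(600\eta)$. Take the partition of Lemma 10 with $\lambda=240\alpha K$. Put $\theta=6\eta$ and $G=\{0,3\alpha,\dots,3\alpha(K-1)\}$.

*The analyst.* Independently give each cell a uniform label $\ell(c)\in G^k$, and mark it with probability $\theta$. Also draw independent uniform $v_0,v_1\in G$. Write $\mathrm{par}(x)=\sum_ix_i\bmod2$, and define
$$g_j(x)=\min\{\ell_j(\mathrm{cell}(x)),\ \mathrm{gap}(x)/4\}.$$
By (a), each $g_j$ has global sensitivity at most $1$.

The analyst always proposes $\Delta_j=1$. It submits $g_1,\dots,g_{k-1}$ and rounds the answers to the nearest points of $G$, treating refusals as $0$. Calling the result $\hat z$, it then submits
$$f_k(x)=\begin{cases}v_{\mathrm{par}(x)}&\text{if }\mathrm{cell}(x)\text{ is marked and }\ell_{<k}(\mathrm{cell}(x))=\hat z,\\ g_k(x)&\text{otherwise.}\end{cases}$$
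Each outcome of these random choices is a deterministic analyst, so the privacy bound holds on average over them.

Call $D$ *deep* if $\mathrm{gap}(D)\ge12\alpha K$. By (b), this fails with probability at most $1/20$. If $D$ is deep, then (a) shows that $D'$ is in the same cell and that $g_j(D)=g_j(D')=\ell_j(\mathrm{cell}(D))$ for all $j$.

*Reference runs.* Draw a further independent label table $\ell^0$, defining functions $g^0_j$, and an independent uniform $z\in G^{k-1}$. Set $w=v_{\mathrm{par}(D)}$ and $w'=v_{1-\mathrm{par}(D)}$. These two values are independent, uniform, and independent of $(D,D')$.

For $u\in\{w,w'\}$, let $\mathrm{Run}(u)$ be the curator's execution with oracles $g^0_1,\dots,g^0_k$ and supplied values $(z,u)$. Given the partition, these runs are independent of $D$, $D'$ and the marks.

Let $E$ be the event that $\mathrm{cell}(D)$ is marked and $\mathrm{par}(D')\ne\mathrm{par}(D)$. It has probability $\theta/2$ and is independent of the partition, $D$ and the reference runs jointly.

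A reference run evaluates functions in at most $m$ cells. By Cauchy–Schwarz, Jensen's inequality and (c), it visits $\mathrm{cell}(D)$ with probability at most
$$\sqrt{m\,e^{-n/(30\lambda^2)}}\le\sqrt{m\,\eta\,n^{-k}}\le(600n)^{-1/2}\le\frac1{100}.\tag{2}$$
Here we used $30\cdot240^2\le1400^2$ and $20\le K\le n$.

When a run first visits a cell, that cell's label is uniform given the past. So the expected number of visited cells with $\ell^0_{<k}=z$ is at most $mK^{-(k-1)}$. Given $E$, cells other than $\mathrm{cell}(D)$ are still marked independently with probability $\theta$.

Say that a run *collides* if it visits $\mathrm{cell}(D)$ or a marked cell with $\ell^0_{<k}=z$. We have shown that
$$\Pr(\mathrm{Run}(u)\text{ collides}\mid E)\le\frac1{100}+\theta mK^{-(k-1)}\le\frac2{100}.\tag{3}$$

*Accuracy.* Let $R$ be the set of transcripts whose answers are coordinatewise within $\alpha$ of $(z,w)$. Overwrite $\ell^0(\mathrm{cell}(D))$ with $(z,w)$. The resulting table is uniform and independent of $D$ and the partition, so Definition 6 applies to its $k$ functions.

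The curator's execution on those functions equals $\mathrm{Run}(w)$ whenever $D$ is deep and $\mathrm{Run}(w)$ avoids $\mathrm{cell}(D)$. By (2),
$$\Pr(\mathrm{Run}(w)\in R)\ge\frac23-\frac1{20}-\frac1{100}.\tag{4}$$
On the other hand, $w$ is independent of $\mathrm{Run}(w')$, and any answer is within $\alpha$ of at most one point of $G$. Hence
$$\Pr(\mathrm{Run}(w')\in R)\le1/K\le1/20.\tag{5}$$

*Privacy.* Now generate the analyst's table $\ell$ from $\ell^0$ by overwriting only the first $k-1$ labels of $\mathrm{cell}(D)$ with $z$. This gives the analyst its correct distribution, independent of $(D,D')$. The set $R$ is determined by the analyst and $D$.

Suppose $E$ holds and $D$ is deep. Take $x\in\{D,D'\}$ and $u=v_{\mathrm{par}(x)}$, and suppose $\mathrm{Run}(u)$ does not collide. With the same coins, the real interaction on $x$ agrees with $\mathrm{Run}(u)$ for $k-1$ rounds. If those answers are within $\alpha$ of $z$, then $\hat z=z$ and $f_k(x)=u$, so the executions agree to the end. Otherwise neither transcript lies in $R$.

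Combining (3)–(5) gives
$$\mathbb E[\mathbf 1_{\rm deep}V_D(R)\mid E]\ge\tfrac23-0.13,\qquad \mathbb E[\mathbf 1_{\rm deep}V_{D'}(R)\mid E]\le0.07 .$$
Since $d_\epsilon\ge0$, we may restrict its expectation to $E\cap\{D\text{ deep}\}$. This yields
$$\eta\ge\frac\theta2\left(\frac23-0.13-0.07e\right)>3\eta\cdot0.34>\eta,$$
a contradiction. ∎

Rejection sampling from the posterior nearly attains this bound, as Appendix C shows.

**Proposition 11.** Let $0<\eta\le1/6$ and $6\sqrt{k\log(2/\eta)\log(40k)}\le\alpha\le\sqrt n$. For every $P$, there is an $\alpha$-accurate offline curator for real functions that is $(1,\eta)$-private on average and has budget
$$m=O\!\left(\frac{k^4}\eta\right)\left(\frac{11\sqrt{n\log(40k)}}\alpha\right)^{k-1}.$$

For fixed $k$, the two bounds differ by a factor polylogarithmic in $n/\eta$.

### 6.2. The Online Curator

**Theorem 12.** Let $q$ be $(\epsilon,\delta)$-private for $k$ valid rounds, and let $\epsilon'\in(0,1]$. For every $n$ and $P$, Walk-Then-Respond has the following properties.

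(a) It is $(\epsilon+\epsilon',\eta)$-private on average, with
$$\eta=\delta+\frac{e^\epsilon k\,(5+\log(T+1))}{\epsilon'T}.$$

(b) On every database, it makes at most $k+Tk(k+1)/2$ evaluations in expectation.

(c) It can be coupled to the unguarded curator so that their answers agree until it refuses. It never refuses if every $\Delta_j$ bounds the global sensitivity of $f_j$. In general, it refuses with probability at most $T\sum_j\Pr((D,D')\in B_j)$, where the $B_j$ come from the unguarded interaction on $D$.

*Proof.* Fix a round and history, and drop the index $j$. Let $Q(x,dx')$ be the sub-probability kernel of accepted proposals, so that $\pi(dx)Q(x,dx')=C(dx,dx')$. Conditioning on the first iteration of the loop gives $h\ge1/(T+1)$ and
$$\frac{1-h(x)}T=\int\big[h(x)-\mathbf 1_{B^c}(x,x')\,h(x')\big]\,Q(x,dx').$$
Write $h=h(x)$ and $h'=h(x')$. Multiply by a bounded function $\psi(h)$ and integrate against $\pi$. The symmetry of $C$ and $B$ gives
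$$\frac1T\int(1-h)\psi(h)\,d\pi=\int_Bh\,\psi(h)\,dC+\frac12\int_{B^c}(h-h')\big(\psi(h)-\psi(h')\big)\,dC.\tag{6}$$
Taking $\psi=1$ yields
$$\int_Bh\,dC=\frac1T\int(1-h)\,d\pi\le\frac1T.\tag{7}$$

Next take $\psi(h)=\log\frac h{1-h+s}$ with $s>0$. This is bounded on $[1/(T+1),1]$, where it satisfies
$$(1-h)\psi(h)\le1,\qquad-\psi(h)\le\log\big((1+s)(T+1)\big).$$
For $u,v>0$, Cauchy–Schwarz applied to $\int_v^ut^{-1/2}dt$ gives $(u-v)\log(u/v)\ge4(\sqrt u-\sqrt v)^2$. Therefore
$$(h-h')\big(\psi(h)-\psi(h')\big)\ge4(\sqrt h-\sqrt{h'})^2+4\big(\sqrt{1-h+s}-\sqrt{1-h'+s}\big)^2 .$$
Substituting into (6), using (7), and letting $s\downarrow0$, we obtain
$$\int_{B^c}H(h,h')\,dC\le\frac{1+\log(T+1)}{2T}.\tag{8}$$
Part (a) follows from (7), (8) and Proposition 8.

For (b), round $j$ evaluates $f_j(D)$ once. It then makes at most $T$ proposals in expectation, each costing $j$ evaluations.

For (c), run the guards alongside the unguarded interaction. A guard can fail only by finding a pair in $B_j$, which proves the claim about global bounds. Given $y_{<j}$, we have $D\sim\pi_j$. By (7), guard $j$ fails with conditional probability
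$$T\int_{B_j}h_j\,dC_j\le T\Pr\big((D,D')\in B_j\mid y_{<j}\big).$$
Averaging and summing over $j$ completes the proof. ∎

**Remark 13.** Analytic sensitivity bounds remain unnecessary. Let $\Delta_j$ be any positive number at least as large as $m_0$ sensitivities sampled offline. Privacy holds against every analyst by (a). If the functions are fixed in advance, exchangeability gives $\Pr((D,D')\in B_j)\le1/(m_0+1)$, so the refusal probability is at most $kT/(m_0+1)$.

**Corollary 14.** Take $P$ as in Theorem 9. Let $k\ge2$, let $\alpha,\eta$ satisfy the conditions of Proposition 11, and suppose that $k$, $\alpha$ and $\log(1/\eta)$ are $n^{o(1)}$. For $\alpha$-accuracy with $(1,\eta)$-privacy on average, the optimal offline budget is
$$\eta^{-1}\,n^{(k-1)(1/2+o(1))}.$$
Walk-Then-Respond meets the same requirements with $O(k^3\eta^{-1}\log(k/\eta))$ expected evaluations.

*Proof.* The first claim combines Theorem 9 and Proposition 11. For the second, use Gaussian noise with $\sigma=\alpha/\sqrt{2\log(40k)}$. This satisfies (1) with $\epsilon=1/2$ and $\delta=\eta/2$, and all $k$ errors are at most $\alpha$ with probability at least $0.95$. Apply Theorem 12 with $\epsilon'=1/2$ and $T$ a sufficiently large constant multiple of $(k/\eta)\log(k/\eta)$. ∎

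The separation also holds for hard budgets. The walk lengths are dominated by independent geometric variables. By a Chernoff bound, aborting after $O(T(k+\log(1/\eta)))$ proposals changes each transcript law by at most $\eta$ in total variation.

## 7. Conclusion

For offline sensitivity sampling, each further adaptive query multiplies the necessary effort by about $\sqrt n/\alpha$, the number of distinguishable answers it can have. No change of estimator or noise distribution avoids this. Starting the sampler at the real database reduces the effort to a polynomial in $k$.

The positive result has two limitations. The guard checks proposed sensitivities and stops at its first refusal; we do not know whether unlimited recalibration is possible at polynomial cost. Also, converting to $(\epsilon,\delta,\gamma)$-RDP makes the cost nearly linear in $1/(\delta\gamma)$, which excludes negligible $\delta$. The optimal power of $k$ remains open.

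## A. Proof of Proposition 8

Fix an analyst and neighbours $x,x'$. Let $\tau$ be the first round with $(x,x')\in B_\tau$, or $k+1$ if there is none. The event $\{\tau=j\}$ is determined by $y_{<j}$. Let $\mu,\mu'$ be the laws of the stopped unguarded transcript $y=y_{<\tau}$ on $x,x'$. Definition 7 gives $d_\epsilon(\mu,\mu')\le\delta$.

The guarded transcript law is $V_x=\int\Gamma_x(y,\cdot)\,\mu(dy)$ for the following kernel $\Gamma_x$. It runs the guards through round $\min\{\tau,k\}$ and cuts the transcript at the first failure. If all pass and $\tau\le k$, it continues the guarded interaction on $x$. Define $\Gamma_{x'}$ likewise.

Let $\tilde\Gamma_x$ be the same kernel, except that guard $\tau$ always fails. With the convention $h_{k+1}=0$, it differs from $\Gamma_x$ by at most $h_\tau(x)$ in total variation. Moreover, $\tilde\Gamma_x(y,\cdot)$ is the image of $\bigotimes_{j<\tau}\mathrm{Bernoulli}(h_j(x))$ under a map that is the same for $x$ and $x'$.

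For $s,t\ge0$ and $\kappa=e^{\epsilon'}$,
$$(\sqrt s-\sqrt t)^2-(1-1/\kappa)(s-\kappa t)=\big(\sqrt{s/\kappa}-\sqrt{\kappa t}\big)^2\ge0 .$$
Since $1-1/\kappa\ge\epsilon'/2$, the quantity $d_{\epsilon'}$ between two finite distributions $(s_i)$ and $(t_i)$ is at most $(2/\epsilon')\sum_i(\sqrt{s_i}-\sqrt{t_i})^2$. This squared Hellinger distance is subadditive over products. Therefore
$$d_{\epsilon'}\big(\Gamma_x(y,\cdot),\Gamma_{x'}(y,\cdot)\big)\le u(y):=\sum_{j=1}^k\mathbf 1[\tau\ge j]\,u_j,$$
where
$$u_j=\mathbf 1_{B_j}\big(h_j(x)+e^{\epsilon'}h_j(x')\big)+\mathbf 1_{B_j^c}\,\frac2{\epsilon'}H(h_j(x),h_j(x')).$$

Put $\nu=\min\{\mu,e^\epsilon\mu'\}$. Then $\mu-\nu$ has mass at most $\delta$, and $\nu\le e^\epsilon\min\{\mu,\mu'\}$. For any event $R$,
$$V_x(R)\le\delta+\int\Gamma_x(y,R)\,d\nu\le\delta+e^{\epsilon+\epsilon'}V_{x'}(R)+e^\epsilon\int u\,d\min\{\mu,\mu'\}.$$

The $j$th term of $u$ depends on $y$ only through $y_{<j}$. On $\{\tau\ge j\}$, the corresponding marginal of $\min\{\mu,\mu'\}$ has density at most $\min\{L_j(x),L_j(x')\}$. Take the supremum over $R$ and integrate over $(x,x')\sim N$ to obtain
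$$\mathbb E\,d_{\epsilon+\epsilon'}(V_D,V_{D'})\le\delta+e^\epsilon\sum_{j=1}^k\int Z_j\left(\int u_j\,dC_j\right)dy_{<j}.$$
By symmetry, each inner integral is at most $(1+e)a+2b/\epsilon'$. Each $Z_j$ is a probability density in $y_{<j}$, which proves the claim. ∎

## B. Proof of Lemma 10

Let $\phi(x)\in\{0,1\}^n$ record the parity of the number of occurrences of each symbol in $x$. For $c\in\{0,1\}^n$, draw independent standard Gumbel variables $\xi_c$. Give $c$ the score $\lambda\xi_c-|\phi(x)-c|$, where $|\cdot|$ denotes Hamming distance. Let $\mathrm{cell}(x)$ be the highest-scoring $c$, and let $\mathrm{gap}(x)$ be its lead over the runner-up.

Replacing a record changes every score by at most $2$, and hence every difference of scores by at most $4$. This gives (a).

By the Gumbel-max identity, $c$ wins with probability
$$w_x(c)=\frac{e^{-|\phi(x)-c|/\lambda}}{(1+e^{-1/\lambda})^n}.$$
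Applying the identity after lowering its score by $t$, it wins by at least $t$ with probability
$$\frac{w_x(c)e^{-t/\lambda}}{w_x(c)e^{-t/\lambda}+1-w_x(c)}\ge w_x(c)e^{-t/\lambda}.$$
Summing over $c$ gives $\Pr(\mathrm{gap}(x)\ge t)\ge e^{-t/\lambda}$, and hence (b).

For (c), put $t=1/(12\lambda^2)$. If $W=|\phi(x)-\phi(\tilde x)|$, then
$$\Pr(\mathrm{cell}(x)=\mathrm{cell}(\tilde x))\le\sum_c\sqrt{w_x(c)w_{\tilde x}(c)}=\cosh\!\big(1/(2\lambda)\big)^{-W}\le e^{-tW}.$$
For independent $x,\tilde x\sim P^n$, the variable $W$ counts the bins with odd occupancy when $2n$ balls are thrown into $n$ bins. Its mean is $\frac n2\big(1-(1-2/n)^{2n}\big)\ge0.49n$, and moving one ball changes it by at most $2$.

The bounded-differences inequality (McDiarmid, 1989) gives $\mathbb Ee^{-t(W-\mathbb EW)}\le\exp(t^2\cdot2n\cdot2^2/8)$. Since $t<0.09$,
$$\mathbb E\sum_cp_c^2\le e^{-0.49nt+nt^2}\le e^{-0.4nt}=e^{-n/(30\lambda^2)}.\qquad∎$$

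## C. Proof of Proposition 11

The curator uses $\Delta_j=1$ and Gaussian noise with $\sigma=\alpha/\sqrt{2\log(40k)}$. Then (1) holds with $\epsilon=1/2$ and $\delta=\eta/2$. Set
$$r=k-1,\qquad T=\lceil14k/\eta\rceil,\qquad A_0=\tfrac1{10}\big(28(1+n/\sigma^2)\big)^{-r/2},\qquad S=\lceil20kT/A_0\rceil .$$
In round $j$, draw $S$ fresh pairs $(X,X')\sim N$, and keep each with probability
$$\exp\Big(-\sum_{i<j}(y_i-f_i(X))^2/(2\sigma^2)\Big).$$
The guard passes if at least $T$ pairs are kept and none of the first $T$ lies in $B_j$. This curator is offline.

**Privacy.** Kept pairs are independent draws from the unguarded posterior law of $(D,D')$. If that law gives $B_j$ mass $\beta$, then $C_j(B_j)\le\beta$ and $h_j\le(1-\beta)^T$. Also, $h_j$ is constant in $x$. Since $\beta(1-\beta)^T\le1/T$, Proposition 8 applies with $a=1/T$, $b=0$ and $\epsilon'=1/2$. The privacy failure is at most $\eta/2+4\sqrt e\,k/T\le\eta$.

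**Accuracy.** Fix functions of global sensitivity at most $1$, so that no sampled pair is a violation. Generate the unguarded answers $y=y_{<k}$. Let $A(y)$ be the probability of keeping a pair in round $k$. The probabilities in earlier rounds are at least as large.

If $r=0$, then $A=1$. Otherwise $y$ has density $A(y)/(2\pi\sigma^2)^{r/2}$. The Efron–Stein inequality gives $\operatorname{Var}f_j(D)\le n$. So, by Markov's inequality, $y$ lies with probability at least $0.9$ in a fixed ball of radius $\sqrt{10r(n+\sigma^2)}$. This ball has volume at most $(20\pi e(n+\sigma^2))^{r/2}$. Hence
$$\Pr(A(y)<A_0)\le0.1+A_0\big(10e(1+n/\sigma^2)\big)^{r/2}\le0.2 .$$

When $A(y)\ge A_0$, the expected wait for $T$ kept pairs is at most $T/A_0$. Each guard therefore fails with probability at most $1/(20k)$. Each Gaussian error exceeds $\alpha$ in magnitude with probability at most $1/(20k)$. The total failure probability is at most $0.3<1/3$.

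**Budget.** The curator makes at most $2k^2S$ evaluations. Since $\alpha\le\sqrt n$, we have $28(1+n/\sigma^2)\le112\,n\log(40k)/\alpha^2$, which gives the stated bound. ∎
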